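# Path-Space Estimates for Discrete Generation Particle Systems by Bounded Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short martingale proof of the $\mathbb L_p$ error estimate of Del Moral, Kouritzin and Miclo for the empirical measure of the trajectories of a mean field particle system. We assume their Lipschitz condition $(\mathcal K)$ and one further condition: the constants in $(\mathcal K)$ are bounded near the limiting flow. This holds in all their examples. We use it to handle a random test function that their proof treats as fixed, and we do not decide whether it can be removed. Their time-uniform estimate is proved under their original hypotheses.

**Keywords.** Interacting particle systems, McKean measure, bounded differences, Feynman–Kac formulas.

## 1 Introduction

In a mean field particle system, each of $N$ particles moves according to a kernel that depends on the empirical measure of the population. The main theorem of Del Moral, Kouritzin and Miclo [5, Theorem 1] has two parts. The empirical measure of the trajectories converges at rate $N^{-1/2}$ in every $\mathbb L_p$ (their Theorem 3.1). Under a stability assumption, the time marginals converge at this rate uniformly in time (their Theorem 3.2).

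Our proof of the first part reveals the particle positions one at a time. Each position changes the conditional mean of the empirical measure by $O(1/N)$ in total variation. This one bound controls the fluctuations and reduces the bias to a scalar recursion. No separate estimate of the marginals and no induction on $\mathbb L_p$ norms is needed.

**The result falls short of [5, Theorem 3.1] as stated**, because it needs the local boundedness condition $(\mathcal B)$ below. The proof printed in [5] is incomplete at one step, described in subsection 2.2. I know of no complete proof, and no counterexample, under $(\mathcal K)$ alone. My argument is about as long as the printed one and includes that step. The central limit theorems of [5] are not considered.

The tools are classical. The martingale is that of the bounded differences method [1, 10], extended to dependent variables in [8, 9]. The covariance bound is of Efron–Stein type [7]. Learning theory uses the same principle, that a test function chosen from the data in a stable way behaves almost like a fixed one [2, 3]. Among later works on particle systems, [6] proves concentration for the marginals under regularity bounds that are uniform in the measure. Sharp propagation of chaos for Feynman–Kac models is in [4], and Wasserstein estimates for the marginals are in [11].

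Section 2 describes the model and states the results. Section 3 contains the proofs and the examples.

## 2 Background

### 2.1 Notation and Particle Model

Let $E$ be a measurable space, $\mathbf M_1(E)$ the set of its probability measures, and $\mathcal B_b(E)$ the space of bounded measurable functions with the supremum norm. For a signed measure put $\|\mu\|=\sup_{\|f\|\le1}|\mu(f)|$. The $\mathbb L_p$ norm of a random variable is written $\|\cdot\|_p$.

We are given $\eta_0\in\mathbf M_1(E)$ and Markov kernels $K_{n,\mu}(u,dz)$, $n\ge1$, jointly measurable in $(\mu,u)$. The limiting flow is $\eta_n=\Phi_n(\eta_{n-1})$, where $\Phi_n(\mu)=\mu K_{n,\mu}$. The limiting path measure is
$$\eta_{[0,n]}(dy)=\eta_0(dy_0)\,K_{1,\eta_0}(y_0,dy_1)\cdots K_{n,\eta_{n-1}}(y_{n-1},dy_n).$$

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Given the past, $\xi_n^1,\dots,\xi_n^N$ are independent with laws $K_{n,\eta^N_{n-1}}(\xi^i_{n-1},\cdot)$. Here
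$$\eta_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i},\qquad \zeta_n^i=(\xi_0^i,\dots,\xi_n^i),\qquad \eta^N_{[0,n]}=\frac1N\sum_{i=1}^N\delta_{\zeta_n^i}.$$

The regularity condition of [5] is the following.

$(\mathcal K)$ *For all $n\ge 1$ and $\eta\in\mathbf M_1(E)$ there are finite numbers $c_n(\eta)$ and $r_n(\eta)$ with this property. Each $f\in\mathcal B_b(E)$ has a set $\mathcal H_n(\eta,f)$ of at most $r_n(\eta)$ measurable functions of norm at most one such that*
$$\|K_{n,\mu}f-K_{n,\eta}f\|\le c_n(\eta)\,\|f\|\sum_{h\in\mathcal H_n(\eta,f)}|\mu(h)-\eta(h)|\qquad\text{for all }\mu\in\mathbf M_1(E).$$

Our additional condition is the following.

$(\mathcal B)$ *For each $n\ge1$, the functions $c_n$ and $r_n$ are bounded on a neighbourhood of $\eta_{n-1}$ of the form*
$$U_n=\Big\{\mu:\ \max_{g\in\mathcal G_n}|\mu(g)-\eta_{n-1}(g)|<\varepsilon_n\Big\},$$
*where $\varepsilon_n>0$ and $\mathcal G_n$ is a finite nonempty set of measurable functions of norm at most one.*

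We use one external result, the Azuma–Hoeffding inequality [1]. Let $S$ be a sum of martingale differences bounded by constants $d_k$, and let $s^2=\sum d_k^2$. Then $\mathbb P(|S|>ts)\le2e^{-t^2/2}$. Integrating this tail gives the first bound below, and orthogonality gives the second:
$$\|S\|_p\le b_p\,s,\qquad \mathbb E|S|\le s. \tag{1}$$
The constant $b_p=O(\sqrt p)$ depends only on $p$.

### 2.2 Existing Proof

The induction in [5, subsection 3.1] meets the term
$$I_n^{(2)}(f)=\frac1N\sum_{i=1}^N\big(K_{n,\eta^N_{n-1}}-K_{n,\eta_{n-1}}\big)\big(f(\zeta^i_{n-1},\cdot)\big)(\xi^i_{n-1}).$$
Condition $(\mathcal K)$ bounds the $i$-th summand through the errors $(\eta^N_{n-1}-\eta_{n-1})(h)$ with $h\in\mathcal H_n(\eta_{n-1},f(\zeta^i_{n-1},\cdot))$. The marginal estimate (18) of [5] is then applied to these errors.

That estimate concerns a fixed $h$. Here $h$ depends on $\zeta^i_{n-1}$, which is correlated with $\eta^N_{n-1}$. Already for pure resampling, $K_{n,\mu}(u,\cdot)=\mu$, the summand equals
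$$(\eta^N_{n-1}-\eta_{n-1})\big(f(\zeta^i_{n-1},\cdot)\big).$$
Bounds for fixed test functions do not by themselves apply to random ones. For instance, if $\eta_0$ is uniform on $[0,1]$, the indicator of the initial sample has error one.

The difficulty is absent when $f$ is a product of functions of single times, or when $\mathcal H_n(\eta,f)$ does not depend on $f$. For general $f$, Lemma 3.2 below replaces this step.

### 2.3 Statement of Main Results

**Theorem 1.** *Assume $(\mathcal K)$ and $(\mathcal B)$. For all $p\ge1$ and $n\ge0$ there is $C_p(n)<\infty$ such that, for all $N\ge 1$ and $f\in\mathcal B_b(E^{n+1})$,*
$$\big\|\eta^N_{[0,n]}(f)-\eta_{[0,n]}(f)\big\|_p\le\frac{C_p(n)}{\sqrt N}\,\|f\|. \tag{2}$$
*If $c_q(\eta)\,r_q(\eta)\le L$ for all $\eta$ and all $1\le q\le n$, one can take*
$$C_p(n)=2\sqrt{n+1}\,(b_p+n+1)\,(1+L)^n. \tag{3}$$

Write $\Phi_{q,n}=\Phi_n\circ\dots\circ\Phi_{q+1}$, with $\Phi_{n,n}$ the identity. The hypotheses of the next theorem are (21), (23), (24) and (26) of [5]. Condition $(\mathcal B)$ is not needed.

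**Theorem 2.** *Suppose there are finite constants $c$, $r_{q,n}$ and $d_{q,n}$ with the following property. For all $0\le q\le n$, $\eta$ and $f$, some set $\mathcal H_{q,n}(\eta,f)$ of at most $r_{q,n}$ measurable functions of norm at most $d_{q,n}$ satisfies*
$$|\Phi_{q,n}(\mu)(f)-\Phi_{q,n}(\eta)(f)|\le c\,\|f\|\sum_{h\in\mathcal H_{q,n}(\eta,f)}|\mu(h)-\eta(h)|\qquad\text{for all }\mu. \tag{4}$$
*If $\sigma=\sup_n\sum_{q=0}^n r_{q,n}d_{q,n}$ is finite, then for all $p\ge1$ and $f\in\mathcal B_b(E)$,*
$$\sup_{n\ge0}\big\|\eta_n^N(f)-\eta_n(f)\big\|_p\le\frac{2b_p\,c\,\sigma}{\sqrt N}\,\|f\|.$$

## 3 General Discrete Time Models

### 3.1 Mean Error Estimates on Path Space

Fix $n$. Until the last step of the proof, assume that $c_q(\eta)r_q(\eta)\le L$ for all $\eta$ and $q\le n$, and put $A=1+L$. Then $(\mathcal K)$ gives
$$\|K_{q,\mu}(u,\cdot)-K_{q,\eta}(u,\cdot)\|\le L\,\|\mu-\eta\|. \tag{5}$$

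A *configuration* is an $N$-tuple $x=(x^1,\dots,x^N)$ of paths of equal length. We write $m(x)$ for the empirical measure of these paths and $m_q(x)$ for that of their positions at time $q$. Two configurations are *neighbours* if they differ in at most one path. Their empirical measures are then within $2/N$ in norm. For a function $F$ of configurations, let
$$[F]=\sup\{|F(x)-F(x')|:\ x,x'\text{ neighbours}\}.$$

Reveal the $M=(n+1)N$ positions in the order
$$\xi_0^1,\dots,\xi_0^N,\ \xi_1^1,\dots,\xi_1^N,\ \dots,\ \xi_n^N.$$
Let $\pi_k$ be the conditional law of $\zeta_n=(\zeta_n^1,\dots,\zeta_n^N)$ given the first $k$ positions. We define it for every history by integrating the remaining positions against their transition kernels.

**Lemma 3.1.** *For every $1\le k\le M$, every history and every bounded measurable $F$,*
$$|\pi_k(F)-\pi_{k-1}(F)|\le A^n[F].$$

**Proof.** Let $T_q$ be the transition operator that extends a configuration from time $q-1$ to time $q$. We first show that $[T_qF]\le A[F]$ for any bounded measurable $F$ of configurations up to time $q$.

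Let $x$ and $x'$ differ only in path $i$. The values $T_qF(x)$ and $T_qF(x')$ are integrals of $F$ against two product measures, whose factors we exchange one at a time. Exchanging the law of path $i$ costs at most $[F]$. For $j\ne i$, the two laws of path $j$ are within $2L/N$ in norm by (5). The integrand has oscillation at most $[F]$ in path $j$, so this exchange costs at most $L[F]/N$. The total is at most $(1+L)[F]$.

Now let the $k$-th position be $\xi_q^i$. Then $\pi_k(F)$ is the integral of $T_{q+1}\cdots T_nF$ over $\xi_q^{i+1},\dots,\xi_q^N$, whose conditional laws do not involve $\xi_q^i$. As a function of $\xi_q^i$, it therefore has oscillation at most $A^{n-q}[F]$. Its average over $\xi_q^i$ is $\pi_{k-1}(F)$. ∎

Let $\nu_n=\mathbb E\,\eta^N_{[0,n]}$. The function $F(x)=m(x)(f)$ has $[F]\le2\|f\|/N$. Applying (1) to the martingale $\pi_k(F)$ gives
$$\big\|\eta^N_{[0,n]}(f)-\nu_n(f)\big\|_p\le\frac{2b_p\sqrt{n+1}\,A^n}{\sqrt N}\,\|f\|, \tag{6}$$
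where $b_p$ may be replaced by $1$ when $p=1$.

The same martingale handles test functions that depend on the population.

**Lemma 3.2.** *Let $D_x(y)$ be a bounded measurable function of a configuration $x$ and a path $y\in E^{n+1}$. Suppose that $\|D_x-D_{x'}\|\le\lambda/N$ for all neighbours $x,x'$, and put $\overline D(y)=\mathbb E D_{\zeta_n}(y)$. Then*
$$\big|\mathbb E\,\eta^N_{[0,n]}(D_{\zeta_n})-\nu_n(\overline D)\big|\le\frac{2\lambda(n+1)A^{2n}}{N}.$$

**Proof.** Consider the measure-valued and function-valued martingales
$$\mu_k=\int\pi_k(dx)\,m(x),\qquad D_k=\int\pi_k(dx)\,D_x.$$
The pair $(\mu_k,D_k)$ starts at $(\nu_n,\overline D)$ and ends at $(\eta^N_{[0,n]},D_{\zeta_n})$. By Lemma 3.1, the increments satisfy
$$\|\Delta\mu_k\|\le 2A^n/N,\qquad\|\Delta D_k\|\le\lambda A^n/N.$$
Expand
$$\mu_k(D_k)-\mu_{k-1}(D_{k-1})=\Delta\mu_k(D_{k-1})+\mu_{k-1}(\Delta D_k)+\Delta\mu_k(\Delta D_k).$$
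Given the first $k-1$ positions, $D_{k-1}$ and $\mu_{k-1}$ are fixed, so the first two terms have conditional mean zero. The third is at most $2\lambda A^{2n}/N^2$ in absolute value. Take expectations and sum over the $(n+1)N$ values of $k$. ∎

**Proof of Theorem 1.**

*Bounded constants.* By (6), it remains to bound the bias $\beta_q=\|\nu_q-\eta_{[0,q]}\|$. We have $\beta_0=0$. Let $q<n$ and $f\in\mathcal B_b(E^{q+2})$ with $\|f\|\le1$. For $y\in E^{q+1}$ set
$$D_x(y)=K_{q+1,m_q(x)}\big(f(y,\cdot)\big)(y_q),\qquad D^*(y)=K_{q+1,\eta_q}\big(f(y,\cdot)\big)(y_q).$$
Then
$$\nu_{q+1}(f)=\mathbb E\,\eta^N_{[0,q]}(D_{\zeta_q}),\qquad \eta_{[0,q+1]}(f)=\eta_{[0,q]}(D^*).$$
By (5), Lemma 3.2 applies at horizon $q$ with $\lambda=2L$. Since $\|D^*\|\le1$, it gives
$$|\nu_{q+1}(f)-\eta_{[0,q+1]}(f)|\le\frac{4LnA^{2q}}N+\|\overline D-D^*\|+\beta_q.$$

For each fixed $y$, the set $\mathcal H_{q+1}(\eta_q,f(y,\cdot))$ is deterministic. Hence $(\mathcal K)$, and (6) at horizon $q$ with $p=1$, give
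$$|\overline D(y)-D^*(y)|\le L\sup_{\|h\|\le1}\mathbb E|\eta^N_q(h)-\eta_q(h)|\le L\Big(\beta_q+\frac{2\sqrt n\,A^q}{\sqrt N}\Big).$$
Taking the supremum over $f$, we obtain
$$\beta_{q+1}\le A\beta_q+\frac{2L\sqrt n\,A^q}{\sqrt N}+\frac{4LnA^{2q}}N.$$

For $n\ge1$, put $s=\sqrt n\,A^n/\sqrt N$. Summing the recursion gives $\beta_n\le2ns+4s^2$. If $s\le1/2$, this is at most $2(n+1)s$. If $s>1/2$, the same bound follows from $\beta_n\le2$. Together with (6), this proves (2) with the constant (3).

*Locally bounded constants.* Under $(\mathcal B)$ we modify the kernels away from the limiting flow. Set
$$\chi_q(\mu)=\min\Big\{1,\Big(2-\frac2{\varepsilon_q}\max_{g\in\mathcal G_q}|\mu(g)-\eta_{q-1}(g)|\Big)_+\Big\},$$
$$\widetilde K_{q,\mu}=\chi_q(\mu)K_{q,\mu}+(1-\chi_q(\mu))K_{q,\eta_{q-1}}.$$
The modified kernels have the same flow and the same limiting path measures. Moreover,
$$\widetilde K_{q,\mu}-\widetilde K_{q,\eta}=\begin{cases}\chi_q(\mu)(K_{q,\mu}-K_{q,\eta})+(\chi_q(\mu)-\chi_q(\eta))(K_{q,\eta}-K_{q,\eta_{q-1}}),&\eta\in U_q,\\[2pt] (\chi_q(\mu)-\chi_q(\eta))(K_{q,\mu}-K_{q,\eta_{q-1}}),&\eta\notin U_q.\end{cases}$$
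So $\widetilde K$ satisfies $(\mathcal K)$ with constant $\sup_{U_q}c_q+4/\varepsilon_q$. Its test functions are $\mathcal H_q(\eta,f)\cup\mathcal G_q$ in the first case and $\mathcal G_q$ in the second. The constants and cardinalities are bounded in $\eta$, so (2) holds for the modified system.

The laws of the two systems up to time $n$ agree on the event
$$\Omega_0=\{\chi_q(\eta^N_{q-1})=1\text{ for }1\le q\le n\}.$$
Outside $\Omega_0$, some $q\le n$ and $g\in\mathcal G_q$ satisfy $|\eta^N_{q-1}(g)-\eta_{q-1}(g)|>\varepsilon_q/2$. Markov's inequality and (2) for the modified system therefore give $\mathbb P(\Omega_0^c)=O(N^{-p/2})$. The $p$-th moments of the two errors differ by at most $(2\|f\|)^p\,\mathbb P(\Omega_0^c)$, and (2) follows for the original system. ∎

### 3.2 Uniform Convergence in Time

For this part we keep the telescoping argument of [5], which is already short and complete.

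**Proof of Theorem 2.** Put $\alpha_0=\eta_0$ and $\alpha_q=\Phi_q(\eta^N_{q-1})$ for $q\ge1$. Then
$$\eta_n^N-\eta_n=\sum_{q=0}^n\big[\Phi_{q,n}(\eta_q^N)-\Phi_{q,n}(\alpha_q)\big].$$
Condition on the positions before time $q$. This fixes $\alpha_q$ and the set $\mathcal H_{q,n}(\alpha_q,f)$. For $h$ in this set, $(\eta_q^N-\alpha_q)(h)$ is a sum of $N$ independent centred variables bounded by $2d_{q,n}/N$.

By (1) and (4), the $q$-th term applied to $f$ has conditional $\mathbb L_p$ norm at most $2b_p\,c\,r_{q,n}d_{q,n}\|f\|/\sqrt N$. The same bound then holds unconditionally. Sum over $q$. ∎

### 3.3 Applications

We check that $(\mathcal B)$ excludes none of the models treated in [5].

**Feynman–Kac models.** Let $P_n$ be a Markov kernel and $g=g_{n-1}\ge1$ a bounded potential. The two particle schemes of [5] use
$$K_{n,\mu}f=\frac{\mu(gP_nf)}{\mu(g)}\qquad\text{or}\qquad K_{n,\mu}f=\frac{P_nf+\mu((g-1)P_nf)}{\mu(g)}.$$
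Let $h_f=gP_nf$ in the first case and $h_f=(g-1)P_nf$ in the second. In both cases
$$K_{n,\mu}f-K_{n,\eta}f=\frac{(\mu-\eta)(h_f)-(\mu-\eta)(g)\,K_{n,\mu}f}{\eta(g)}.$$
Thus $(\mathcal K)$ holds with $r_n=2$ and $c_n(\eta)=\|g\|/\eta(g)\le\|g\|$, and (3) applies with $L=2\max_{q<n}\|g_q\|$.

The first scheme also makes sense when $g$ is only bounded and strictly positive. Then $c_n$ may be unbounded, but $(\mathcal B)$ still holds, because $\eta(g)>\eta_{n-1}(g)/2$ on a neighbourhood of $\eta_{n-1}$.

**Other models.** For independent chains, pure resampling followed by mutation, Gaussian mean field models and McKean's Maxwellian gas, the constants and cardinalities in $(\mathcal K)$ do not depend on $\eta$; see [5, subsection 3.3]. Theorem 1 applies to all of them with the explicit constant (3).

## References

[1] K. Azuma, Weighted sums of certain dependent random variables, *Tôhoku Math. J.* 19, 357–367, 1967.

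[2] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman, Algorithmic stability for adaptive data analysis, *STOC*, 2016. arXiv:1511.02513.

[3] O. Bousquet and A. Elisseeff, Stability and generalization, *J. Mach. Learn. Res.* 2, 499–526, 2002.

[4] P. Del Moral, A. Doucet and G. W. Peters, Sharp propagation of chaos estimates for Feynman–Kac particle models, *Theory Probab. Appl.* 51, 459–485, 2007.

[5] P. Del Moral, M. A. Kouritzin and L. Miclo, On a class of discrete generation interacting particle systems, *Electron. J. Probab.* 6, no. 16, 1–26, 2001.

[6] P. Del Moral and E. Rio, Concentration inequalities for mean field particle models, *Ann. Appl. Probab.* 21, 1017–1052, 2011.

[7] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9, 586–596, 1981.

[8] L. Kontorovich and K. Ramanan, Concentration inequalities for dependent random variables via the martingale method, *Ann. Probab.* 36, 2126–2158, 2008.

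[9] K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, *Ann. Probab.* 24, 857–866, 1996.

[10] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics 1989*, 148–188, Cambridge University Press, 1989.

[11] J. Vuckovic, Propagation of chaos for nonlinear Markov chains, arXiv:2602.07537, 2026.
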